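\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\DeclareMathOperator{\prox}{prox}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{How Many Full-Precision Gradients Does\\ Low-Precision Optimization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-precision variants of SVRG pass gradient differences through a biased quantizer and rely on full-precision gradients to repair the error. We determine how many full-precision gradients are needed. For a composite sum of $n$ smooth convex terms with condition number $\kappa$, and differences of relative error $\alpha$, the optimal number in high dimension is
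\[
\Theta\Big(n+\frac{n\log(1/\epsilon)}{\log\big(1+\sqrt{n/(\alpha^2\kappa)}\big)}\Big).
\]
This is the classical finite-sum complexity with $\kappa$ replaced by $\alpha^2\kappa$. When $\alpha^2\kappa\ge n$ it equals $\Theta(\alpha\sqrt{n\kappa}\log(1/\epsilon))$, and an accelerated method based on \emph{coupled double sampling} attains it with an optimal total number of queries. The lower bound covers all randomized algorithms, even those that make exponentially many low-precision queries, and it holds for $\ell_1$-regularized quadratics. In particular, a constant relative bias, which is harmless for a single smooth function, becomes an exponential barrier once a nonsmooth regularizer is added.
\end{abstract}

\section{INTRODUCTION}

Large models are trained with gradients that are rounded and clipped to a few bits \cite{qsgd,terngrad}. Variance reduction suits this practice well. SVRG \cite{svrg} works with \emph{differences} of gradients, which vanish as the method converges, so their quantization errors vanish too. The resulting methods use two precisions: many low-precision differences, and some full-precision gradients that keep the iteration on course.

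Yu, Wu and Huang \cite{ywh} studied this design for composite objectives and a biased, clipped quantizer. Their accelerated method ALPC-SVRG uses \emph{double sampling}: quantized gradients drive the gradient step, and an independent full-precision mini-batch drives the mirror step. Acceleration is retained, but the guarantee requires as many full-precision gradients as Katyusha \cite{katyusha} needs with no low-precision help. This leaves open how much of the full-precision work biased gradients can take over.

\medskip\noindent\textbf{Contribution.}
We answer this question for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
with convex $L$-smooth $f_i$ and a $\sigma$-strongly convex, possibly nonsmooth $h$. Let $\kappa=L/\sigma$, let $\alpha$ be the relative error of the low-precision differences, and put
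\begin{equation}\label{eq:Psi}
\varrho=\sqrt{\frac{n}{\alpha^2\kappa}},\qquad \Psi(\alpha)=n+\frac{n\ln(1/\epsilon)}{\ln(1+\varrho)}.
\end{equation}

\noindent(1) We show that $O(\Psi(\alpha))$ full-precision gradients suffice, whatever the bias. When $\alpha^2\kappa\ge n$, our method CDS-SVRG matches the iteration count and total query count of mini-batch Katyusha, and only an $O(\alpha)$ fraction of its queries is in full precision.

\smallskip\noindent(2) We prove that $\Omega(\Psi(\alpha))$ full-precision gradients are necessary for every randomized algorithm, even one that makes $\exp(\Omega(\alpha^2d/n))$ low-precision queries. This is our main result. For ill-conditioned problems, $b$ bits of relative accuracy therefore save a factor $\Theta(2^b)$.

\smallskip\noindent(3) We extend the lower bound to fixed, publicly known quantizers, with a polynomial query budget. For the format of \cite{ywh} with rounding to nearest, about $\log_2\sqrt d$ bits per coordinate are necessary before low precision saves more than a constant factor.

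\smallskip\noindent(4) We locate the source of the barrier. It disappears for a single function with a ridge penalty, and it disappears if the answers to all low-precision queries are supplied.

\begin{table}[h]
\caption{Query counts for $\alpha^2\kappa\ge n$, omitting constants and a factor $\log(1/\epsilon)$. The entry for ALPC-SVRG is the best that Theorem 3 of \cite{ywh} gives over its parameters.}
\centering\small\medskip
\begin{tabular}{lcc}
\toprule
& Full precision & Low precision\\
\midrule
Katyusha \cite{katyusha} & $\sqrt{n\kappa}$ & $0$\\
ALPC-SVRG \cite{ywh} & $\sqrt{n\kappa}$ & $\sqrt{n\kappa}$\\
CDS-SVRG (Theorem \ref{thm:upper}) & $\alpha\sqrt{n\kappa}$ & $\sqrt{n\kappa}$\\
Lower bound (Theorem \ref{thm:lower}) & $\alpha\sqrt{n\kappa}$ & up to $\exp(c\alpha^2d/n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{RELATED WORK}

\textbf{Gradient quantization.}
Low-precision SVRG appears in \cite{qsgd,halp,ywh}. Biased compressors can be combined with acceleration through error feedback \cite{qian}, and \cite{he} gives round lower bounds for such methods under structural restrictions on the algorithm. Error feedback forms the exact compression residual at every step, so in our accounting all of its gradients are full-precision ones.

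\medskip\noindent\textbf{Inexact and multi-fidelity oracles.}
Unconstrained gradient descent tolerates any relative error below one \cite{polyak}. Vasin and Gasnikov \cite{vasin} show that such errors degrade the accelerated rate, although the unconstrained problem remains solvable with polynomially many queries. Oracles whose cost grows with their accuracy are studied in \cite{paing,gupta}. Removing a bias by adding a randomly sampled residual is a known idea. It underlies randomized multilevel Monte Carlo \cite{rhee} and the induced compressor \cite{induced}, and we use it too.

\medskip\noindent\textbf{Finite sums and lower bounds.}
For exact gradients, the term $\sqrt{n\kappa}\log(1/\epsilon)$ is optimal \cite{ws,lan}, and the improved logarithm for $n\gg\kappa$ is due to \cite{hannah}. Our algorithm builds on loopless Katyusha \cite{katyusha,loopless}, a SAGA table \cite{saga} and nested reference points \cite{nested}. Our lower bound uses Nesterov's chain \cite{nesterov}, a direct sum as in \cite{lan}, and the idea of reducing adaptive queries on a rotated matrix to Gaussian ones \cite{chewi}. The difficulty of using an operator without its adjoint is studied in \cite{adjoint}.

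\medskip\noindent
Two ingredients are new here: (1) an instance in which the regularizer lets a relative-error oracle withhold an adjoint from exponentially many queries; (2) an algorithm whose full-precision and total query counts are optimal at once. We know of no earlier lower bound on the number of exact gradients needed when a relative-error oracle is free.

\section{PRELIMINARY}

\subsection{Data-Parallel Network and Its Two Oracles}

In a data-parallel network, $f_i$ is the loss of a sample or of a shard of samples. A worker reports on it either exactly or through a quantizer. We model the two kinds of report by two oracles.

\smallskip\noindent\textbf{Full precision.} A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A full gradient $\nabla f(x)$ costs $n$ such queries.

\smallskip\noindent\textbf{Low precision.} A query $(i,x,x')$ returns a vector $Q_i(x,x')$ with
\begin{equation}\label{eq:oracle}
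\|Q_i(x,x')-u\|\le\alpha\|u\|,\qquad u=\nabla f_i(x)-\nabla f_i(x').
\end{equation}
We call such an oracle \emph{$\alpha$-accurate}. Its errors may depend on the instance and on the past, but not on the algorithm's future coin flips.

An algorithm knows $h$ and the parameters, may query any points of $\R^d$, and may use unlimited computation. It learns about $f$ only through the oracles. Our bounds count queries. They are not bounds on the bits used by protocols that may design their own encoders.

\subsection{Low-Precision Representation and Clipping}

The quantizer $Q_{(\delta,b)}$ of \cite{ywh} uses the grid $\{-2^{b-1}\delta,\dots,(2^{b-1}-1)\delta\}$, where $\delta=\lambda\|u\|_\infty/(2^{b-1}-1)$ and $\lambda\in(0,1]$ is the clipping parameter. A coordinate within range is rounded to a neighboring grid point and moves by at most $\delta$. Any other coordinate is clipped and moves by at most $(1-\lambda)\|u\|_\infty$. If at most $d_\lambda$ coordinates are clipped, then (\ref{eq:oracle}) holds with
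\[
\alpha^2=\frac{d\lambda^2}{(2^{b-1}-1)^2}+d_\lambda(1-\lambda)^2 .
\]
Top-$k$ sparsification and every other deterministic contractive compressor also satisfy (\ref{eq:oracle}).

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices viewed as vectors). The minimizer of $P$ is $x^*$, and $\Delta(x)=P(x)-P(x^*)$. We write $D_g(u,x)=g(u)-g(x)-\langle\nabla g(x),u-x\rangle$, and $\prox_{\eta h}(x)$ for the minimizer of $h(u)+\|u-x\|^2/(2\eta)$. The letters $c$ and $C$ denote positive absolute constants.

\smallskip\noindent\textbf{Convergence metric.} Given a starting point $x^0$ with $h(x^0)<\infty$, a point $x$ is an \emph{$\epsilon$-solution} if $\Delta(x)\le\epsilon\Delta(x^0)$.

\subsection{Assumption}

The following assumptions are in force throughout.

\begin{assumption}
Each $f_i$ is convex with $L$-Lipschitz gradient on $\R^d$. The function $h$ is proper, closed and $\sigma$-strongly convex.
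\end{assumption}
\begin{assumption}
The parameters satisfy $\kappa\ge2$, $0<\alpha\le1$ and $0<\epsilon\le2^{-12}$.
\end{assumption}

\section{ACCELERATED SVRG WITH COUPLED DOUBLE SAMPLING}

\subsection{Coupled Double Sampling}

The two mini-batches of ALPC-SVRG are independent, so the full-precision one carries its whole sampling variance. Algorithm \ref{alg} draws the second sample \emph{from the first}, after the low-precision answers have arrived, and uses it only to measure their error. That error is smaller than the differences by a factor $\alpha$, so few measurements are needed.

\subsection{Two Reference Points}

To save full-precision queries, the exact gradient at the reference point $\tilde x$ must be refreshed rarely. A stale reference point increases the variance, and compensating with larger batches would multiply the number of low-precision queries by $1/\alpha$. We therefore keep a second, fresher point $w$ and a low-precision table $t_i=Q_i(w,\tilde x)$. If the quantizer is a fixed deterministic map, the entries can be recomputed on demand and only their mean needs to be stored.

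\begin{algorithm}[h]
\caption{Accelerated SVRG with Coupled Double Sampling: \textbf{CDS-SVRG}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, $K$. Set $N=\lceil22\sqrt n\,\rceil$, $\tau=\frac1{\sqrt{2\kappa}}$, $\theta_1=\frac8N$, $\theta_2=\frac{3\alpha}N$, $\eta=\frac1{2L\tau}$.
\STATE $y_0=z_0=w=\tilde x=x^0$; $t_1=\dots=t_n=0$; compute $\nabla f(\tilde x)$.
\FOR{$k=0,\dots,K-1$}
\STATE $x_k=\tau z_k+\theta_1w+\theta_2\tilde x+(1-\tau-\theta_1-\theta_2)y_k$.
\STATE \textbf{Low-precision step:} draw $i_1,\dots,i_N$ independently and uniformly; $\hat u_j=Q_{i_j}(x_k,w)$.
\STATE \textbf{Coupled double sampling:} draw independent $\xi_j\sim\mathrm{Bernoulli}(\alpha)$. If $\xi_j=1$, evaluate in full precision $e_j=\nabla f_{i_j}(x_k)-\nabla f_{i_j}(\tilde x)-t_{i_j}-\hat u_j$.
\STATE $v_k=\nabla f(\tilde x)+\frac1n\sum_it_i+\frac1N\sum_j(\hat u_j+\xi_je_j/\alpha)$.
\STATE $z_{k+1}=\prox_{\eta h}(z_k-\eta v_k)$; \ $y_{k+1}=x_k+\tau(z_{k+1}-z_k)$.
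\STATE With probability $\theta_1+\tau/4$, set $w\leftarrow y_k$.
\STATE With probability $\theta_2+\tau/4$, set $\tilde x\leftarrow y_k$ and compute $\nabla f(\tilde x)$.
\STATE If $w$ or $\tilde x$ was reset, set $t_i\leftarrow Q_i(w,\tilde x)$ for all $i$.
\ENDFOR
\STATE \textbf{Output:} $y_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

All proofs are in the supplementary materials. We first bound the variance of the estimator.

\begin{lemma}\label{lem:var}
For every $\alpha$-accurate oracle, conditionally on the history before iteration $k$, we have $\E v_k=\nabla f(x_k)$ and
\begin{equation}\label{eq:var}
\E\|v_k-\nabla f(x_k)\|^2\le2L\big[\theta_1D_f(w,x_k)+\theta_2D_f(\tilde x,x_k)\big].
\end{equation}
\end{lemma}

\noindent\emph{Remarks.} Each reference point is refreshed at a rate governed by its coefficient in (\ref{eq:var}). The coefficient of the expensive point $\tilde x$ is smaller by a factor of order $\alpha$, and this is the saving.

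\begin{theorem}\label{thm:upper}
For every $\alpha$-accurate oracle, Algorithm \ref{alg} with $K=\lceil4\sqrt{2\kappa}\ln(5/\epsilon)\rceil$ satisfies $\E\Delta(y_K)\le\epsilon\Delta(x^0)$. In expectation it makes
\[
O\big((n+\alpha\sqrt{n\kappa})\ln\tfrac1\epsilon\big)\ \text{full-precision}\quad\text{and}\quad O\big((n+\sqrt{n\kappa})\ln\tfrac1\epsilon\big)\ \text{low-precision queries.}
\]
\end{theorem}

For $\varrho\le16$ the first count is $O(\Psi(\alpha))$. For larger $\varrho$, long epochs do better, as in \cite{hannah}.

\begin{theorem}\label{thm:well}
If $\varrho>16$, there is an algorithm whose output satisfies $\E\Delta(x)\le\epsilon\Delta(x^0)$ for every $\alpha$-accurate oracle. In expectation it makes $O(\Psi(\alpha))$ full-precision and $O(\Psi(\alpha)/\alpha^2)$ low-precision queries.
\end{theorem}

\section{LOWER BOUNDS}

\subsection{Exponentially Many Low-Precision Queries}

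Put $\ell_0=\sqrt\kappa\ln(1/\epsilon)$, and fix the regularizer $h(x)=\nu\|x\|_1+\frac\sigma2\|x\|^2$ with any $\nu>0$.

\begin{theorem}\label{thm:lower}
Let $T\ge1$ and $d\ge Cn\alpha^{-2}(\ell_0^3+\ln T)$. There is a starting point $x^0$ with the following property. Take any randomized algorithm that makes at most $c\Psi(\alpha)$ full-precision queries and at most $T$ low-precision queries. Then there are convex $L$-smooth quadratics $f_1,\dots,f_n$ and an $\alpha$-accurate oracle on which it returns an $\epsilon$-solution with probability less than $1/2$. For $n\ge2$ the same holds with $\nu=0$.
\end{theorem}

\noindent\emph{Remarks.} For $n=1$ the instance has two groups of variables. Up to scaling and a linear term it is
\[
f(x,y)=\tfrac12\big\|y-\tfrac\alpha2Ax\big\|^2+\tfrac12\|(I-\Pi)x\|^2,
\]
where $\Pi$ projects onto a hidden subspace and $A=A\Pi$. The $\ell_1$ term pins $y$ to zero at the optimum, so the problem to be solved has Hessian $\frac{\alpha^2}4A^\top A$ on that subspace. Progress requires products with $A^\top$. In a gradient difference, such a product always comes with a $y$-component at least $2/\alpha$ times larger, so the oracle may erase it. The second term gives almost every direction a large gradient difference. This lets the oracle also erase the small signals from which $A$ could be learned one column at a time.

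\begin{corollary}\label{cor}
Let $T\ge C\Psi(\alpha)/\alpha^2$, and let $d$ be as in Theorem \ref{thm:lower}. With a budget of $T$ low-precision queries, the worst-case number of full-precision queries needed to find an $\epsilon$-solution of (\ref{eq:problem}) with probability $1/2$ is $\Theta(\Psi(\alpha))$. If $\alpha^2\kappa\ge n$, Algorithm \ref{alg} is optimal up to constants in both its full-precision count and its total count.
\end{corollary}

\subsection{Fixed Quantizers}

The oracle in Theorem \ref{thm:lower} depends on the history. With a smaller query budget, a memoryless map of the difference $u$, known to the algorithm, is enough.

\begin{theorem}\label{thm:fixed}
Let $\nu>0$ and $T\ge1$. The conclusion of Theorem \ref{thm:lower} holds in the following two cases.

(i) The dimension satisfies $d\ge Cn\ell_0^2(\ell_0+T)$. The oracle erases a certain fixed set of coordinates of $u$ if this changes $u$ by at most $\alpha\|u\|$, and returns $u$ otherwise.

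(ii) The bound $c\Psi(\alpha)$ is replaced by $c\Psi(1)$. The oracle returns $Q_{(\delta,b)}(u)$ with clipping parameter $\lambda$ and rounding to nearest, where $2\le b\le\log_2\sqrt{d/\ln d}-C'$. Here $C'$ depends on $n,\kappa,\epsilon,T,\lambda$ but not on $d$.
\end{theorem}

Part (ii) is a converse, for deterministic rounding, to the $O(\log\sqrt d)$ word length of \cite{ywh}.

\section{WHEN LOW PRECISION IS ENOUGH}

For $n=1$ the nonsmooth term in Theorem \ref{thm:lower} cannot be dropped. Neither can the restriction on the number of low-precision queries.

\begin{theorem}\label{thm:easy}
(i) If $n=1$, $h=\frac\sigma2\|x\|^2$ and $\alpha\le1/10$, an $\epsilon$-solution can be found with $O(\ln\frac\kappa\epsilon)$ full-precision and $O(\kappa\ln\frac\kappa\epsilon)$ low-precision queries.

(ii) If $\alpha\le1/5$ and an answer to every possible low-precision query is supplied, then $O(n\ln\frac\kappa\epsilon)$ full-precision queries suffice for every $h$.
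\end{theorem}

Take $n=1$, $\alpha=1/10$, a fixed $\epsilon$, a large $\kappa$ and $d\ge\kappa^2$, and allow $O(\ln\kappa)$ exact gradients. With a ridge penalty, $O(\kappa\ln\kappa)$ low-precision queries suffice. Once an $\ell_1$ penalty is added, $e^{\Omega(d)}$ are necessary.

\section{CONCLUSION}

Free access to gradient differences of relative error $\alpha$ has the same effect on full-precision complexity as multiplying the condition number by $\alpha^2$. Coupled double sampling obtains this gain, and in high dimension no algorithm obtains more with a subexponential number of low-precision queries. We leave open whether the exponential bound holds for a memoryless quantizer. We also leave open the complexity under the weaker guarantee $\|Q_i(x,x')-u\|\le\alpha L\|x-x'\|$, which models low-precision arithmetic.

\clearpage
\section*{Supplementary Materials}

\section{Proof of Lemma \ref{lem:var}}

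Let $a_i=\|\nabla f_i(x_k)-\nabla f_i(w)\|$ and $b_i=\|\nabla f_i(x_k)-\nabla f_i(\tilde x)\|$. A convex $L$-smooth function $g$ satisfies $\|\nabla g(u)-\nabla g(x)\|^2\le2LD_g(u,x)$ \cite{nesterov}. Hence
\begin{equation}\label{eq:coco}
\frac1n\sum_ia_i^2\le2LD_f(w,x_k),\qquad\frac1n\sum_ib_i^2\le2LD_f(\tilde x,x_k).
\end{equation}
Put $s_i=\nabla f_i(x_k)-\nabla f_i(\tilde x)-t_i$, and define $e_j=s_{i_j}-\hat u_j$ for every $j$. The error of $t_i$ is at most $\alpha(a_i+b_i)$, and the error of $\hat u_j$ is at most $\alpha a_{i_j}$. Therefore
\[
\|s_i\|\le2a_i+\alpha b_i,\qquad\|e_j\|\le\alpha(2a_{i_j}+b_{i_j}).
\]
With $\bar s=\frac1n\sum_is_i$ we have
\[
v_k-\nabla f(x_k)=\frac1N\sum_j(s_{i_j}-\bar s)+\frac1N\sum_j\Big(\frac{\xi_j}\alpha-1\Big)e_j .
\]
The first sum has independent centered terms. Given the indices and all the answers $\hat u_j$, the first sum is fixed and the second has independent centered terms. Thus $v_k$ is unbiased and the two variances add. Using $(2a+b)^2\le6a^2+3b^2$,
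\begin{align*}
\E\|v_k-\nabla f(x_k)\|^2&\le\frac1{Nn}\sum_i\big[6a_i^2+3\alpha^2b_i^2+\alpha(1-\alpha)(6a_i^2+3b_i^2)\big]\\
&\le\frac1{Nn}\sum_i(8a_i^2+3\alpha b_i^2).
\end{align*}
Now apply (\ref{eq:coco}). \qed

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:well}}

\begin{lemma}\label{lem:step}
Let $\tau>0$, $\theta_1,\theta_2\ge0$, $\theta_0=1-\tau-\theta_1-\theta_2\ge0$ and $\eta=1/(2L\tau)$. Perform Steps 4 and 8 of Algorithm \ref{alg} with any unbiased $v_k$ that satisfies (\ref{eq:var}). Then, conditionally on the past,
\[
\E\big[\Delta(y_{k+1})+L\tau^2(1+\eta\sigma)\|z_{k+1}-x^*\|^2\big]\le\theta_0\Delta(y_k)+\theta_1\Delta(w)+\theta_2\Delta(\tilde x)+L\tau^2\|z_k-x^*\|^2 .
\]
\end{lemma}
\begin{proof}
Drop the index $k$ and write $y^+,z^+$ for the new iterates. Let $\bar f\le f$ be the linearization of $f$ at $x$, and let $e=v-\nabla f(x)$. Since $y^+=\tau z^++\theta_0y+\theta_1w+\theta_2\tilde x$, smoothness of $f$ and convexity of $h$ give
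\begin{align*}
P(y^+)\le{}&\tau\big[\bar f(z^+)+h(z^+)\big]+\tfrac{L\tau^2}2\|z^+-z\|^2+\theta_0P(y)\\
&+\theta_1\big[P(w)-D_f(w,x)\big]+\theta_2\big[P(\tilde x)-D_f(\tilde x,x)\big].
\end{align*}
Strong convexity of the proximal subproblem gives
\[
\langle v,z^+-x^*\rangle+h(z^+)\le h(x^*)+\tfrac1{2\eta}\big[\|z-x^*\|^2-(1+\eta\sigma)\|z^+-x^*\|^2-\|z^+-z\|^2\big].
\]
By $\bar f(x^*)\le f(x^*)$ and Young's inequality,
\[
\bar f(z^+)\le f(x^*)+\langle v,z^+-x^*\rangle-\langle e,z-x^*\rangle+\eta\|e\|^2+\tfrac1{4\eta}\|z^+-z\|^2 .
\]
Insert the last two displays into the first. The terms in $\|z^+-z\|^2$ cancel because $\tau/(4\eta)=L\tau^2/2$. The term $\langle e,z-x^*\rangle$ has mean zero. Finally, $\tau\eta\,\E\|e\|^2=\E\|e\|^2/(2L)$ is absorbed by the two Bregman terms, by (\ref{eq:var}).
\end{proof}

\noindent\textbf{\emph{Proof of Theorem \ref{thm:upper}.}}
We have $\tau\le1/2$, $\theta_1+\theta_2\le1/2$, $\eta\sigma=\tau$ and $L\tau^2=\sigma/2$. Let $w_k,\tilde x_k$ be the reference points at the start of iteration $k$, and define
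\[
\Phi_k=\Delta(y_k)+\Delta(w_k)+\Delta(\tilde x_k)+L\tau^2(1+\tau)\|z_k-x^*\|^2 .
\]
Lemmas \ref{lem:var} and \ref{lem:step}, together with Steps 9 and 10, give conditionally on the past
\[
\E\Phi_{k+1}\le(1-\tfrac\tau2)\Delta(y_k)+(1-\tfrac\tau4)\big[\Delta(w_k)+\Delta(\tilde x_k)\big]+L\tau^2\|z_k-x^*\|^2\le(1-\tfrac\tau4)\Phi_k .
\]
Strong convexity gives $\Phi_0\le5\Delta(x^0)$, so $\E\Delta(y_K)\le\epsilon\Delta(x^0)$.

Initialization costs $n$ full-precision queries. In expectation, an iteration makes $2\alpha N+n(\theta_2+\tau/4)=O(\alpha\sqrt n+n\tau)$ full-precision queries. It makes at most $N+n(\theta_1+\theta_2+\tau/2)=O(\sqrt n+n\tau)$ low-precision queries. Multiplying by $K=O(\tau^{-1}\ln\frac1\epsilon)$ gives the stated counts. \qed

\medskip\noindent\textbf{\emph{Proof of Theorem \ref{thm:well}.}}
Take $N=\lceil\varrho\rceil$, $m=\lceil\kappa N\rceil$, $\theta_1=0$, $\theta_2=2/N$, $\tau=1-\theta_2$ and $\eta=1/(2L\tau)$. Start from $\tilde x=x^0$. An epoch computes $\nabla f(\tilde x)$, sets $z_0=\tilde x$, and performs Steps 4 and 8 a total of $m$ times with
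\[
v_k=\nabla f(\tilde x)+\frac1N\sum_j\Big[\hat u_j+\frac{\xi_j}{\alpha^2}(u_j-\hat u_j)\Big].
\]
Here $u_j=\nabla f_{i_j}(x_k)-\nabla f_{i_j}(\tilde x)$ and $\hat u_j=Q_{i_j}(x_k,\tilde x)$, and the $\xi_j\sim\mathrm{Bernoulli}(\alpha^2)$ are drawn last. As in Lemma \ref{lem:var}, $v_k$ is unbiased, and each of the two parts of its variance is at most $\frac1{Nn}\sum_ib_i^2$. So (\ref{eq:var}) holds.

The epoch ends by replacing $\tilde x$ with the average $\bar y$ of $y_1,\dots,y_m$. Summing Lemma \ref{lem:step}, in which now $\theta_0=0$, gives
\[
\E\Delta(\bar y)\le\frac2N\Delta(\tilde x)+\frac Lm\|\tilde x-x^*\|^2\le\frac4N\Delta(\tilde x).
\]
Hence $\lceil\ln(1/\epsilon)/\ln(N/4)\rceil=O(\Psi(\alpha)/n)$ epochs suffice. An epoch makes $Nm\le8n/\alpha^2$ low-precision queries and, in expectation, $n+2\alpha^2Nm\le17n$ full-precision queries. \qed

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:fixed}}

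We use a standard consequence of concentration on the sphere \cite{ledoux}. If $\theta$ is uniform on the unit sphere of $\R^m$, $m\ge4$, and $\Pi$ is an orthogonal projection of rank at most $p$, then
\begin{equation}\label{eq:levy}
\Pr\big(\|\Pi\theta\|>\sqrt{p/m}+\zeta\big)\le e^{-m\zeta^2/4}\qquad(\zeta>0).
\end{equation}
In this section $e_1,e_2,\dots$ are standard basis vectors.

\subsection{The Hard Instance}

\textbf{The chain.} Put $\beta=\alpha/2$ and $s=2n/\kappa$. Let $q\in(0,1)$ solve $(1-q)^2/q=4s/\beta^2$. Then $\ln(1/q)=2\,\mathrm{arsinh}(\sqrt8\varrho)$, and so
\begin{equation}\label{eq:q}
\kappa^{-1/2}\le\ln(1/q)\le12\ln(1+\varrho).
\end{equation}
Let $k\ge0$ be the largest integer with $q^{2k}\ge64\epsilon$, and let $\ell$ be the smallest integer with $q^{2\ell}\le16\epsilon$. By (\ref{eq:q}) and $\epsilon\le2^{-12}$,
\begin{equation}\label{eq:kl}
k<\ell\le\ell_0,\qquad\frac{n(k+1)}2\ge\max\Big\{\frac n2,\ \frac{n\ln(1/\epsilon)}{96\ln(1+\varrho)}\Big\}\ge\frac{\Psi(\alpha)}{98}.
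\end{equation}
It therefore suffices to treat algorithms that make at most $n(k+1)/2$ full-precision queries.

Define $B\in\R^{\ell\times\ell}$ by $(Bx)_j=(x_j-x_{j+1})/2$ for $j<\ell$ and $(Bx)_\ell=\sqrt{1-q}\,x_\ell/2$. Its operator norm is at most $1$. For $E_t=\mathrm{span}(e_1,\dots,e_t)$, with $E_0=\{0\}$, we have $BE_t\subseteq E_t$ and $B^\top E_t\subseteq E_{t+1}$. Using $\beta^2/4=sq/(1-q)^2$, one checks row by row that $a=(1,q,\dots,q^{\ell-1})^\top$ satisfies
\begin{equation}\label{eq:chain}
(\beta^2B^\top B+sI)a=\frac s{1-q}e_1 .
\end{equation}

\noindent\textbf{One block.} Set $(\omega,J)=(1,\ell)$ for Theorem \ref{thm:lower} and $(\omega,J)=(0,\ell+T)$ for Theorem \ref{thm:fixed}. Let $M=64\ell J$, $p=\ell M$ and $D=\lfloor d/n\rfloor-p$. In each case the hypothesis on $d$ gives $D\ge4p$.

Identify $\R^p$ with $\R^{\ell\times M}$ and write $\R^D=\R^{\ell\times M}\oplus\R^{D-p}$. Let $\Pi_0$ be the projection onto the first summand, and let $A_0(X\oplus z)=BX$. Thus $A_0$ consists of $M$ copies of the chain, one for each column. Draw independent Haar-distributed orthogonal matrices $O$ on $\R^D$ and $O'$ on $\R^p$. Fix $\gamma>0$ with $\gamma\sqrt\ell<\min\{1,2n\nu/L\}$, and set
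\[
\Pi=O\Pi_0O^\top,\quad A=O'A_0O^\top,\quad x^\circ=\gamma\,O(ae_1^\top\oplus0),\quad w=\frac{\gamma s}{1-q}O(e_1e_1^\top\oplus0),
\]
\[
\phi(x,y)=\tfrac12\|y-\beta Ax\|^2+\tfrac\omega2\|(I-\Pi)x\|^2-\langle w,x\rangle,\qquad(x,y)\in\R^D\times\R^p .
\]
We have $A=A\Pi$, and $A$ has operator norm at most $1$, so $\phi$ is convex and $2$-smooth. By (\ref{eq:chain}), $x^\circ$ minimizes $\phi(x,0)+\frac s2\|x\|^2$. The minimum value is $-\frac12\langle w,x^\circ\rangle=-\frac{\gamma^2s}{2(1-q)}$.

\medskip\noindent\textbf{The finite sum.} Split the variables into $n$ blocks $(x_i,y_i)$. Leftover coordinates do not enter $f$ and start at zero. Take independent copies $\phi_i$ of $\phi$, write $\mathbf1$ for the all-ones vector, and let
\[
f_i=\tfrac L2\phi_i(x_i-\mathbf1,y_i)-n(\nu+\sigma)\langle\mathbf1,x_i\rangle .
\]
The starting point has $(x_i,y_i)=(\mathbf1,0)$ in every block. Where $x_i=\mathbf1+x$ is positive and $y_i=0$, block $i$ contributes $\frac L2[\phi_i(x,0)+\frac s2\|x\|^2]$ plus a constant to $nP$.

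By the choice of $\gamma$, the vector $\mathbf1+x_i^\circ$ is positive, and at $(\mathbf1+x_i^\circ,0)$ we have $\|\nabla_{y_i}f_i\|_\infty\le n\nu$. These points therefore satisfy the optimality conditions for $P$, and
\begin{equation}\label{eq:gap}
\Delta(x^0)=\frac{n\sigma\gamma^2}{2(1-q)} .
\end{equation}
From now on we use the shifted variable $x=x_i-\mathbf1$ and omit the known factor $L/2$ and the known linear term. Consider a low-precision query whose two points differ by $(x,y)$ in the queried block. Its true difference is
\begin{equation}\label{eq:true}
u=\big((I-\Pi)x-\beta A^\top r,\ r\big),\qquad r=y-\beta Ax .
\end{equation}

\subsection{Revealing the Rotations}

We describe a referee who reveals $O$ and $O'$ gradually. For each block it keeps an integer $t$ and subspaces $R\subseteq\R^M$ and $Z\subseteq\R^{D-p}$, all initially zero. They determine
\[
\cY=\{ve_1^\top+X:\ v\in E_t,\ \text{all rows of }X\text{ lie in }R\},\qquad\cX=\cY\oplus Z .
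\]
The restrictions $O|_\cX$ and $O'|_\cY$ are always revealed. We have $\Pi_0\cX\subseteq\cX$ and $A_0\cX\subseteq\cY$. Hence $\Pi x$ and $Ax$ are determined by revealed data whenever $x\in O\cX$. Moreover, $A_0^\top\cY$ lies in the space $\cX$ obtained by increasing $t$ by one.

The algorithm's coins count as revealed from the start. The referee maintains the following invariant. Given everything revealed, $O|_{\cX^\perp}$ and $O'|_{\cY^\perp}$ are uniformly random isometries onto $(O\cX)^\perp$ and $(O'\cY)^\perp$, independent of each other and across blocks. By invariance of the Haar measure, two operations preserve it:
\begin{itemize}
\item enlarging $\cX$ in a way determined by revealed data, and revealing $O$ on the larger space;
\item taking a unit vector $\hat x\perp O\cX$ determined by revealed data, revealing $O^\top\hat x$, and adding it to $\cX$. The vector $O^\top\hat x$ is uniform on the unit sphere of $\cX^\perp$.
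\end{itemize}
The same holds for $O'$.

\medskip\noindent\textbf{Absorbing a point $(x,y)$.} Let $\hat x$ be the normalized component of $x$ orthogonal to $O\cX$. If that component is zero, take any unit vector orthogonal to $O\cX$ by a fixed rule. The referee reveals $O^\top\hat x$ and
\[
g=\chi\,O^\top\hat x+g_0 .
\]
Here $\chi$ is a fresh chi variable with $\dim\cX^\perp$ degrees of freedom, and $g_0$ is a fresh standard Gaussian vector in $\cX$. By the invariant, $g$ is standard Gaussian in $\R^D$ and independent of everything revealed before this absorption. Also $O^\top x\in\cX+\mathrm{span}(g)$. The referee produces $g'\in\R^p$ from $y$ in the same way.

It then adds the $2\ell$ rows of $\Pi_0g$ and $g'$ to $R$, adds $(I-\Pi_0)g$ to $Z$, and reveals $O,O'$ on the enlarged spaces. Afterwards $x\in O\cX$ and $y\in O'\cY$. No block will undergo more than $J$ absorptions. Hence $\dim R\le M/32$, both $\cX$ and $\cY$ remain proper subspaces, and $\dim\cX\le p+J\le D/2$.

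\medskip\noindent\textbf{Full-precision queries.} At each of the first $k$ such queries to a block, the referee absorbs the query point. It then increases $t$ by one and reveals $O,O'$ on the new spaces. After the absorption $y-\beta Ax$ lies in $O'\cY$. After the increase, its image under $A^\top$ and the vector $w$ are revealed. The value and gradient of $\phi$ are thus determined by revealed data.

At a $(k+1)$st full-precision query, the referee reveals $O$ and $O'$ entirely and absorbs nothing more in that block. We call such a block \emph{heavy} and the other blocks \emph{light}.

\medskip
Call a run \emph{ideal} if every low-precision answer is a function of revealed data and low-precision queries never increase $t$. We also require that each block undergo at most $J-1$ absorptions before the output is produced.

\begin{lemma}\label{lem:ideal}
In an ideal run with at most $n(k+1)/2$ full-precision queries, the output is an $\epsilon$-solution with probability at most $1/4$.
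\end{lemma}
\begin{proof}
Every query and the output are functions of revealed data, so the invariant holds throughout. At least $n/2$ blocks are light. Absorb the output in each of them.

For each block, extend its list of pairs $(g,g')$ to length $J$ with fresh Gaussian pairs. Each pair is independent of the past when it is drawn, so the $J$ pairs are independent standard Gaussians. Let $\bar R\supseteq R$ be the span of their $2\ell J$ rows. It is a uniformly random subspace of $\R^M$ of dimension $M/32$. The squared projection of $e_1$ onto it has mean $1/32$.

Call the block \emph{good} if $\mathrm{dist}(e_1,\bar R)^2\ge1/2$. By Markov's inequality, a block fails to be good with probability at most $1/16$. By Markov's inequality again, with probability at least $3/4$ at most $n/4$ blocks fail. On this event at least $n/4$ blocks are both light and good.

In such a block the output $x$ satisfies $O^\top x=(ve_1^\top+X)\oplus z$, with $v\in E_k$ and the rows of $X$ in $\bar R$. Multiplying on the right by the projection onto $\bar R^\perp$ removes $X$. Hence
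\[
\|x-x^\circ\|^2\ge\|(v-\gamma a)e_1^\top+X\|^2\ge\frac12\|v-\gamma a\|^2\ge\frac{\gamma^2}2\cdot\frac{q^{2k}-q^{2\ell}}{1-q^2}\ge\frac{12\epsilon\gamma^2}{1-q}.
\]
By strong convexity and (\ref{eq:gap}), the output has gap at least $\frac\sigma2\cdot\frac n4\cdot\frac{12\epsilon\gamma^2}{1-q}=3\epsilon\Delta(x^0)$.
\end{proof}

In each proof below, the real run coincides with an ideal run except with probability at most $1/8$. Its success probability is then at most $3/8$. By averaging, we can fix the rotations and the referee's auxiliary randomness so that this bound still holds. That gives the required instance and oracle.

\subsection{Answering Low-Precision Queries}

\textbf{\emph{Proof of Theorem \ref{thm:lower}.}}
In a block that is already heavy, the oracle returns the true difference. Otherwise, write the $x$-part of the queried difference as $x=x_\parallel+x_\perp$, with $x_\parallel\in O\cX$ and $x_\perp\perp O\cX$. Define
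\[
\hat u=\big(x-\Pi x_\parallel,\ y-\beta Ax_\parallel\big).
\]
This vector is determined by revealed data, and nothing is absorbed. Since $k\le J-1$, the run that always answers $\hat u$ is ideal. The real oracle returns $\hat u$ if $\|\hat u-u\|\le\alpha\|u\|$ and returns $u$ otherwise, so it is $\alpha$-accurate. It remains to bound the probability that some $\hat u$ in the ideal run is not accurate.

If $x_\perp\ne0$, the invariant shows that $O^\top x_\perp/\|x_\perp\|$ is uniform on the unit sphere of $\cX^\perp$. This space is $\Pi_0$-invariant and has dimension at least $D/2$. For $C$ large enough, $D\ge\alpha^{-2}(128p+512\ln(8T))$. Then (\ref{eq:levy}) with $\zeta=\alpha/8$ gives
\begin{equation}\label{eq:small}
\|\Pi x_\perp\|\le\tfrac\alpha4\|x_\perp\|
\end{equation}
except with probability $e^{-\alpha^2D/512}\le1/(8T)$. So (\ref{eq:small}) holds for all low-precision queries with probability at least $7/8$.

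Assume (\ref{eq:small}). Both $O\cX$ and its orthogonal complement are $\Pi$-invariant, so
\[
\|(I-\Pi)x\|\ge\|(I-\Pi)x_\perp\|\ge\tfrac34\|x_\perp\|.
\]
The vector $A^\top r$ lies in the range of $\Pi$. Hence (\ref{eq:true}) gives $\|u\|\ge\max\{\|r\|,\|(I-\Pi)x\|\}$. Finally, $\hat u-u=(\Pi x_\perp+\beta A^\top r,\ \beta A\Pi x_\perp)$, and therefore
\[
\|\hat u-u\|\le\beta\|r\|+\tfrac32\|\Pi x_\perp\|\le\tfrac\alpha2\|r\|+\tfrac\alpha2\|(I-\Pi)x\|\le\alpha\|u\| .
\]
This proves the theorem for $\nu>0$.

For $n\ge2$ and $\nu=0$, use $n-1$ blocks, any $\gamma>0$, and the known function $f_n=\frac L2\sum_i\|y_i\|^2$, whose queries are answered exactly. Up to a constant, a block contributes $\frac L2[\phi(x,y)+\frac{2+s}2\|y\|^2+\frac s2\|x\|^2]$ to $nP$. Minimizing over $y$ gives the same function of $x$ as before, with $\beta^2$ replaced by $\beta^2\frac{2+s}{3+s}\in[\frac23\beta^2,\beta^2]$. At $x=0$ the minimizing $y$ is zero. Define $q$ with this new coefficient. The argument then applies to the $n-1\ge n/2$ blocks, and only the absolute constants in (\ref{eq:q}) and (\ref{eq:kl}) change. \qed

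\medskip\noindent\textbf{\emph{Proof of Theorem \ref{thm:fixed}.}}
Now $\omega=0$, so the term $(I-\Pi)x$ is absent from (\ref{eq:true}) and $u=(-\beta A^\top r,\,r)$. At each low-precision query to a block that is not yet heavy, the referee absorbs the queried difference $(x,y)$ and leaves $t$ unchanged. This reveals $r$. A block undergoes at most $k+T\le J-1$ absorptions. So any run whose low-precision answers are functions of $r$ is ideal.

(i) Let the fixed set consist of all $x$-coordinates. Since $\|\beta A^\top r\|\le\alpha\|u\|$, the oracle always returns $(0,r)$, and the real run is ideal.

(ii) Build the instance with $\alpha=1$. Note that $p$ does not depend on $d$. By (\ref{eq:levy}) and a union bound, with probability at least $7/8$ every block and every coordinate $j$ satisfy
\[
\|\Pi e_j\|\le\rho:=\sqrt{p/D}+2\sqrt{\ln(8d)/D}.
\]
On this event $|(A^\top r)_j|=|\langle\Pi e_j,A^\top r\rangle|\le\rho\sqrt p\,\|r\|_\infty$ for every $r$. For $C'$ large enough, the hypothesis on $b$ gives $\rho\sqrt p\le\lambda2^{-b}$. Then, for $r\neq0$, we have $\|u\|_\infty=\|r\|_\infty$, and every $x$-coordinate of $u$ is smaller than $\delta/2$ in absolute value. These coordinates are rounded to zero. The real run thus coincides with the ideal run that returns $Q_{(\delta,b)}((0,r))$. \qed

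\medskip\noindent\textbf{\emph{Proof of Corollary \ref{cor}.}}
The lower bound is Theorem \ref{thm:lower}. For the upper bound, use Theorem \ref{thm:upper} if $\varrho\le16$ and Theorem \ref{thm:well} otherwise, with accuracy $\epsilon/8$. Stop if either query count exceeds eight times its bound in expectation. By Markov's inequality the failure probability is at most $3/8$.

Two full-precision queries can replace one low-precision query. Theorem \ref{thm:lower} with $\alpha=1$ therefore shows that any successful algorithm makes $\Omega(\Psi(1))$ queries in total. If $\alpha^2\kappa\ge n$, then $\Psi(\alpha)=\Theta(\alpha\sqrt{n\kappa}\ln\frac1\epsilon)$ and $\Psi(1)=\Theta(\sqrt{n\kappa}\ln\frac1\epsilon)$. Both match Theorem \ref{thm:upper}. \qed

\section{Proof of Theorem \ref{thm:easy}}

(i) Here $P$ is $L'$-smooth with $L'=L+\sigma$. Take an exact gradient at $\tilde x$ and let $G=\|\nabla P(\tilde x)\|$. At a point $x$, form $g=\nabla f(\tilde x)+Q_1(x,\tilde x)+\sigma x$, and let $e=g-\nabla P(x)$. Monotonicity of $\nabla f$ gives $\|\nabla f(x)-\nabla f(\tilde x)\|\le\|\nabla P(x)-\nabla P(\tilde x)\|$. Hence $\|e\|\le\alpha(\|g\|+\|e\|+G)$, and so $\|e\|\le(\|g\|+G)/9$.

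Starting from $\tilde x$, repeat $x\leftarrow x-g/(2L')$ while $\|g\|>G/3$. In each step $\|e\|\le\frac49\|g\|$, so $P$ decreases by at least $\|g\|^2/(8L')\ge G^2/(72L')$. Since $\Delta(\tilde x)\le G^2/(2\sigma)$, the loop stops within $O(\kappa)$ steps. At that point $\|\nabla P(x)\|\le G/3+4G/27\le G/2$, and we restart from $x$. Initially $G^2\le2L'\Delta(x^0)$, so $O(\ln\frac\kappa\epsilon)$ restarts give an $\epsilon$-solution.

\medskip
(ii) For each $i$, choose a convex $L$-smooth $\hat f_i$ for which all the supplied answers are $\alpha$-accurate. One exists, because $f_i$ qualifies. Let $u$ and $\hat u$ be the gradient differences of $f_i$ and $\hat f_i$ at the same pair of points. Then $\|u-\hat u\|\le\alpha(\|u\|+\|\hat u\|)$. This gives $\|u-\hat u\|\le\|u\|/2$, and so $\langle u,\hat u\rangle\ge\|u\|^2/2$.

Fix $x'$ and follow the gradient flow of $D_{f_i}(\cdot,x')$ from a point $x$. This function is convex with minimum value zero, so it tends to zero along the flow. The nonnegative function $D_{\hat f_i}(\cdot,x')$ decreases at least half as fast. Hence $D_{\hat f_i}\ge D_{f_i}/2$, and by symmetry $D_{f_i}\ge D_{\hat f_i}/2$. The known function $\psi=\frac2n\sum_i\hat f_i$ thus satisfies $D_f\le D_\psi\le4D_f$.

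Now run the Bregman proximal gradient method \cite{lfn} from $x_0=x^0$. Its iterate $x_{k+1}$ minimizes $\langle\nabla f(x_k),x\rangle+D_\psi(x,x_k)+h(x)$, at a cost of $n$ full-precision queries. By $D_f\le D_\psi$ and the optimality of $x_{k+1}$,
\[
\Delta(x_{k+1})+D_\psi(x^*,x_{k+1})\le D_\psi(x^*,x_k)-D_f(x^*,x_k)\le\tfrac34D_\psi(x^*,x_k).
\]
Since $D_\psi(x^*,x^0)\le L\|x^*-x^0\|^2\le2\kappa\Delta(x^0)$, it takes $O(\ln\frac\kappa\epsilon)$ iterations to reach an $\epsilon$-solution. \qed

\end{document}
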